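# Mehrotra's Corrector on Nonsymmetric Cones: Failure for Every Choice of Stepsize and Centring Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Andersen extended Mehrotra's predictor-corrector algorithm to nonsymmetric cones, using a corrector built from the third derivative of the barrier. Their method underlies the exponential and power cone solvers of MOSEK and Clarabel. We show that, in exact arithmetic and with a common primal-dual stepsize, it can fail in a way that no linesearch and no centring heuristic can repair. We construct problems with three equality constraints, one exponential cone and many nonnegative variables, for which the standard starting point is feasible and on the central path. On these problems the duality gap never falls by one per cent, whatever stepsizes and centring parameters in $[0,1]$ are used. The same holds for every three-dimensional power cone with exponent other than $1/2$. If starting points off the central path are allowed, failure occurs on a problem over $K\times\mathbb R^N_+$ for every nonsymmetric proper cone $K$, every logarithmically homogeneous self-concordant barrier and every suitably bounded primal-dual scaling. On symmetric cones, with the standard barrier and scaling, suitable stepsizes always exist. Damping the corrector by an explicit factor, which equals one in the symmetric case, restores convergence under a backtracking linesearch when the centring parameters are bounded away from one.

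## 1 Introduction

Most Interior Point Method (IPM) codes compute their search direction as proposed by Mehrotra [11]. They form an affine-scaling predictor, and then add to it a centring term and an undamped second-order corrector. Cartis [2] showed that an undamped corrector can be harmful. For a close relative of Mehrotra's direction, she gave a Linear Programming (LP) problem on which the duality gap stays away from zero for every choice of stepsizes. Her example does not apply to Mehrotra's own corrector, and she questioned whether the latter could always be harmless.

A failure of this kind is a defect of the direction, and no rule for moving along the direction can remove it. For LP, Salahi, Peng and Terlaky [16] showed that Mehrotra's centring heuristic can force very short steps, but that safeguards on the centring parameter and the stepsizes give polynomial complexity. Koulaei and Terlaky [10] extended this approach to semidefinite programming. Other known examples of nonconvergence concern affine-scaling methods without centring [12] or nonconvex problems [19].

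Mehrotra's corrector is now also used beyond symmetric cones. Dahl and Andersen [5] expressed it through the third derivative of the barrier, and combined it with the primal-dual scalings of Tunçel [18]. They attribute much of the efficiency of their algorithm to this corrector. The algorithm was developed for MOSEK, and Clarabel [8] adopts the same corrector. Badenbroek and Dahl [1] proved polynomial complexity of a variant that omits the corrector and takes separate centring steps. The complexity results of [6, 18] do not cover the corrector either. To our knowledge, neither a convergence proof nor a counterexample has been given for the direction of [5].

We prove that this direction suffers from Cartis's type of failure, and we determine the cones for which it does.

- For the exponential cone, and for the power cones with exponent other than $1/2$, failure can occur *from the central path*, at the starting point prescribed in [5]. It occurs for all stepsizes and all centring parameters in $[0,1]$ (Theorem 3.1, Examples 1 and 2). The problems have one nonsymmetric block and a large number $N$ of nonnegative variables.
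- For every nonsymmetric proper cone $K$, every barrier and every admissible scaling, as defined in Section 2, failure occurs on some problem over $K\times\mathbb R^N_+$, from an open set of strictly feasible points (Theorem 3.2). Symmetric cones are the only cones for which this can be avoided (Corollary 4.2).
- With the usual cubic centring heuristics and a poorly centred start, three variables suffice (Example 3).

Section 2 describes the algorithm. Section 3.1 proves the two failure theorems, and Section 3.2 works out the examples. Section 4.1 gives the remedy and treats symmetric cones, and Section 4.2 discusses the scope of the results. The proofs of three lemmas are in the appendix.

## 2 The Conic Predictor-Corrector (CPC) algorithm

**Setting the framework** Let $K\subset\mathbb R^n$ be a proper cone, that is, a closed, convex and pointed cone with nonempty interior, and let $K^*$ be its dual. The cone $K$ is *symmetric* if it is self-dual for some inner product and its linear automorphisms act transitively on its interior. Otherwise it is *nonsymmetric*. For $N\ge0$, consider the problems

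$$\min\ \langle c,\mathbf x\rangle\quad\text{subject to}\quad A\mathbf x=b,\quad \mathbf x=(x,u)\in K\times\mathbb R^N_+,\tag{P}$$

$$\max\ \langle b,y\rangle\quad\text{subject to}\quad A^\top y+\mathbf s=c,\quad \mathbf s=(s,z)\in K^*\times\mathbb R^N_+,\tag{D}$$

where $A$ has full row rank. A feasible point $w=(\mathbf x,y,\mathbf s)$ is *strictly feasible* if $\mathbf x$ and $\mathbf s$ are interior to their cones. Its duality gap is $G:=\langle\mathbf x,\mathbf s\rangle$. We write $|\cdot|$ for the Euclidean norm and $e$ for the vector of ones.

By a *barrier* we mean a $C^3$ logarithmically homogeneous self-concordant barrier $F$ for $K$. Let $\vartheta$ be its parameter and $F_*$ the conjugate barrier for $K^*$. For interior $x$ and $s$, put

$$\tilde s:=-F'(x)\in\operatorname{int}K^*,\qquad \tilde x:=-F_*'(s)\in\operatorname{int}K.$$

The maps $-F'$ and $-F_*'$ are inverse to each other, and [14]

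$$\langle x,\tilde s\rangle=\langle\tilde x,s\rangle=\vartheta,\quad F''(x)x=\tilde s,\quad F'''(x)[x]=-2F''(x),\quad F_*''(\tilde s)=F''(x)^{-1}.\tag{2.1}$$

Let $\nu:=\vartheta+N$ and $\mu:=G/\nu$. A strictly feasible point is on the *central path* if $s=\mu\tilde s$ and $u_iz_i=\mu$ for all $i$.

We use the local inner product $\langle g,h\rangle_x:=\langle g,F''(x)h\rangle$, its norm $\|\cdot\|_x$, and the matrices

$$M_h(x):=-\tfrac12F''(x)^{-1}F'''(x)[h],\qquad h\in\mathbb R^n.$$

Each $M_h(x)$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$ and depends linearly on $h$. Moreover,

$$M_h(x)g=M_g(x)h,\qquad M_x(x)=I,\qquad M_h(x)x=h.\tag{2.2}$$

A *scaling* assigns to each interior pair $(x,s)$ a symmetric positive definite matrix $H$ such that [18]

$$Hx=s\quad\text{and}\quad H\tilde x=\tilde s.\tag{2.3}$$

We call a scaling *admissible* if

(a) $H$ is bounded when $x$ ranges over a compact subset of $\operatorname{int}K$ and $s$ over a bounded subset of $\operatorname{int}K^*$;

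(b) $H^{-1}$ is bounded on compact subsets of $\operatorname{int}K\times\operatorname{int}K^*$.

For a symmetric cone, the standard choices are the barrier $-\log\det x$ and the Nesterov–Todd (NT) scaling [14]. For other cones, Dahl and Andersen use the *BFGS scaling* (see [1, equation (15)])

$$H:=\frac{ss^\top}{\langle x,s\rangle}+\frac{\delta_s\delta_s^\top}{\langle\delta_x,\delta_s\rangle}+\mu_KB.\tag{2.4}$$

Here $\mu_K:=\langle x,s\rangle/\vartheta$, $\delta_x:=x-\mu_K\tilde x$ and $\delta_s:=s-\mu_K\tilde s$. The symmetric matrix $B$ is defined by letting $\langle h,Bh\rangle$ be the squared $\|\cdot\|_x$-distance from $h$ to $\operatorname{span}\{x,\tilde x\}$. If $\delta_x=0$, then $H:=\mu_KF''(x)$.

**Lemma 2.1** (i) *The NT and BFGS scalings are admissible.*

(ii) *Let $\hat x\in\operatorname{int}K$ and $a\notin K\cup(-K)$. There is $c_0>0$ such that the BFGS scaling satisfies $\langle a,Ha\rangle\ge c_0\langle x,s\rangle$ for all $x$ near $\hat x$ and all $s\in\operatorname{int}K^*$.*

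**Proof of Lemma 2.1.** See Appendix A. □

**Description of the algorithm** At a strictly feasible point, the algorithm solves two systems of the form

$$A\Delta\mathbf x=0,\quad A^\top\Delta y+\Delta\mathbf s=0,\quad \Delta s+H\Delta x=\xi,\quad z_i\Delta u_i+u_i\Delta z_i=\rho_i\quad(1\le i\le N).\tag{2.5}$$

The *predictor* $\Delta w^a$ corresponds to $\xi=-s$ and $\rho_i=-u_iz_i$. The *corrector* terms are

$$\eta:=-\tfrac12F'''(x)\big[\Delta x^a,F''(x)^{-1}\Delta s^a\big]=M_{\Delta x^a}(x)^\top\Delta s^a\quad\text{and}\quad\Delta u_i^a\Delta z_i^a.\tag{2.6}$$

Given a *centring parameter* $\sigma\in[0,1]$, the search direction $\Delta w$ corresponds to

$$\xi=-s+\sigma\mu\tilde s-\eta,\qquad \rho_i=-u_iz_i+\sigma\mu-\Delta u_i^a\Delta z_i^a.\tag{2.7}$$

For $K=\mathbb R^n_+$ with the standard barrier and scaling, $\eta_i=\Delta x_i^a\Delta s_i^a/x_i$, and $\Delta w$ is exactly Mehrotra's direction.

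**The CPC algorithm:**

Let $w^0$ be strictly feasible. For $k=0,1,\dots$, do:

Step 1: Compute the scaling and the predictor at $w^k$.

Step 2: Choose $\sigma^k\in[0,1]$, and compute $\Delta w^k$ from (2.5)–(2.7).

Step 3: Choose $\theta^k\in[0,1]$ such that $w^{k+1}:=w^k+\theta^k\Delta w^k$ is strictly feasible. ◇

We leave the two choices free, so Step 3 covers every linesearch and every neighbourhood of the central path. In practice, $\sigma$ is computed from the largest feasible step $\theta_a\le1$ along the predictor. The rules $\sigma=(1-\theta_a)\min\{(1-\theta_a)^2,1/4\}$ of [5] and $\sigma=(1-\theta_a)^3$ of [8] both satisfy

$$\sigma\le(1-\theta_a)^3.\tag{2.8}$$

Every solution of (2.5) has $\langle\Delta\mathbf x,\Delta\mathbf s\rangle=0$. Also $\langle x,\eta\rangle=\langle\Delta x^a,\Delta s^a\rangle$, by (2.2). Together with $Hx=s$, these identities give $G^{k+1}=(1-\theta^k(1-\sigma^k))G^k$. Therefore

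$$G^k\ge\Big(1-\sum_{j\ge0}\theta^j\Big)G^0,\qquad k\ge0.\tag{2.9}$$

**Remark** The algorithm of [5] is stated for the homogeneous self-dual model, which has two further variables $\tau$ and $\kappa$. Its direction reduces the residuals

$$A\mathbf x-\tau b,\qquad A^\top y+\mathbf s-\tau c,\qquad \langle b,y\rangle-\langle c,\mathbf x\rangle-\kappa$$

at the rate $1-\sigma$, and treats $(\tau,\kappa)$ like a pair $(u_i,z_i)$. Suppose that $w$ is strictly feasible, $\tau=1$ and $\kappa=\mu$. Then the residuals are $0$, $0$ and $-(\nu+1)\mu$. Our predictor, extended by $(\Delta\tau,\Delta\kappa)=(0,-\mu)$, and our search direction, extended by $(0,-(1-\sigma)\mu)$, solve the two nonsingular systems of the homogeneous method. Hence $\tau=1$ and $\kappa=\mu$ persist, and the two algorithms generate the same iterates. In particular, this applies to the *standard starting point* of [5],

$$x=s=-F'(x),\qquad u=z=e,\qquad y=0,\qquad\tau=\kappa=1,\tag{2.10}$$

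whenever that point is feasible for (P) and (D). ◇

## 3 Examples of failure of the CPC algorithm

Both theorems use the same family of problems. Given $\hat x\in\operatorname{int}K$, $\hat s\in\operatorname{int}K^*$, a nonzero $a\in\mathbb R^n$ and a positive integer $L$, let $N:=L^3$ and consider

$$\min\ \langle\hat s,x\rangle+\sum_{i=1}^Nu_i\quad\text{subject to}\quad x+\frac1{L^2}\Big(\sum_{i=1}^Nu_i\Big)a=\hat x+La,\quad x\in K,\quad u\ge0.\tag{3.1}$$

Let a bar denote the average over $i$. The primal and dual equality constraints read

$$x=\hat x+L(1-\bar u)a,\qquad y=\hat s-s,\qquad z_i=\bar z=1+L^{-2}\langle a,s-\hat s\rangle.\tag{3.2}$$

The point $\hat w$ given by $\mathbf x=(\hat x,e)$, $y=0$ and $\mathbf s=(\hat s,e)$ is strictly feasible. Hence both problems have solutions, and the optimal duality gap is zero. If $\hat s=-F'(\hat x)$, then $\hat w$ is on the central path. If also $\hat s=\hat x$, then $\hat w$ is the standard starting point (2.10).

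### 3.1 Theoretical analysis of the examples

A barrier has *negative curvature* if $F'''(x)[m]$ is negative semidefinite for all $x\in\operatorname{int}K$ and $m\in K$ (see [6]). The first theorem turns a suitable violation of this property into failure from the central path.

**Theorem 3.1** *Let the BFGS scaling be used. Suppose that $\hat x\in\operatorname{int}K$ and $m\in K$ satisfy*

$$F''(\hat x)m\in K^*\qquad\text{and}\qquad F'''(\hat x)[m,h,h]>0\ \text{ for some }h.\tag{3.3}$$

*Put $\hat s:=-F'(\hat x)$. There are a vector $a$ and a constant $C$ such that the following holds for every sufficiently large $L$. If the CPC algorithm is applied to (3.1), starting from the central point $\hat w$ or from any strictly feasible point close enough to it, then*

$$G^k\ge(1-CL^{-2})\,G^0\qquad\text{for all }k\ge0,\tag{3.4}$$

*for every choice of the centring parameters and stepsizes.*

The second theorem assumes nothing about the cone except that it is nonsymmetric. Its starting point is close to the boundary of the dual cone.

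**Theorem 3.2** *Let $K$ be a nonsymmetric proper cone, with any barrier and any admissible scaling, and let $\hat x\in\operatorname{int}K$. There are $a$, $L$ and $\hat s$ with the following property. If the CPC algorithm is applied to (3.1), starting from $\hat w$ or from any strictly feasible point close enough to it, then $G^k\ge G^0/2$ for all $k\ge0$, for every choice of the centring parameters and stepsizes.*

To prove the theorems, we first show that the corrector dominates the motion of $s$ on problem (3.1), while $x$ moves much more slowly. The estimate is uniform up to the boundary of $K^*$.

**Lemma 3.3** *Fix an admissible scaling, $\hat x$, $a$, a compact set $D\subset\operatorname{int}K$ and $R>0$. There are $C_1$ and $L_0$ such that, if $L\ge L_0$, $|\hat s|\le R$ and $\sigma\in[0,1]$, then*

$$|\Delta x|\le C_1L\qquad\text{and}\qquad\big|\Delta s-L^2M_a(x)^\top Ha\big|\le C_1L\tag{3.5}$$

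*at every strictly feasible point of (3.1) with $x\in D$ and $|s|\le R$.*

**Proof of Lemma 3.3.** See Appendix A. □

We now choose $a$ so that a linear function that is positive on $\operatorname{int}K^*$ decreases along $\Delta s$ at a rate of order $L^2$. This bounds the sum of all the stepsizes.

**Proof of Theorem 3.1.** By (3.3), the self-adjoint matrix $M_m(\hat x)$ has a negative eigenvalue $-2\beta$. Let $a$ be a corresponding eigenvector. From (2.1) and (2.2),

$$\langle F''(\hat x)m,a\rangle=\langle M_m(\hat x)\hat x,a\rangle_{\hat x}=-2\beta\langle\hat x,a\rangle_{\hat x}=-2\beta\langle\hat s,a\rangle.$$

If $a$ were in $K$, the left-hand side would be nonnegative and the right-hand side negative. The same applies to $-a$, so $a\notin K\cup(-K)$.

Let $v:=m+\beta\hat x\in\operatorname{int}K$. By (2.2), $M_a(\hat x)\hat x=a$ and $M_a(\hat x)v=M_v(\hat x)a=-\beta a$. Thus, for every matrix $H$,

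$$\langle\hat x,M_a(\hat x)^\top Ha\rangle=\langle a,Ha\rangle,\qquad\langle v,M_a(\hat x)^\top Ha\rangle=-\beta\langle a,Ha\rangle.\tag{3.6}$$

Consider the interior pairs $(x,s)$ that satisfy

$$|x-\hat x|\le\delta,\qquad\langle\hat x,s\rangle\ge\vartheta/2,\qquad\langle v,s\rangle\le2\langle v,\hat s\rangle.\tag{3.7}$$

The last inequality bounds $s$, because $v$ is interior to $K$. For small $\delta>0$, Lemma 2.1 shows that $H$ is bounded on this set, and that $\langle a,Ha\rangle$ is bounded below by a positive constant. Since $M_a(x)$ is continuous in $x$, (3.6) allows us to fix $\delta>0$ and $c_1>0$ such that

$$\langle\hat x,M_a(x)^\top Ha\rangle\ge2c_1\quad\text{and}\quad\langle v,M_a(x)^\top Ha\rangle\le-2c_1$$

on the set (3.7). These constants do not depend on $L$. For large $L$, Lemma 3.3 then gives

$$\langle\hat x,\Delta s\rangle\ge0,\qquad\langle v,\Delta s\rangle\le-c_1L^2,\qquad|\Delta x|\le C_1L,\tag{3.8}$$

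for all $\sigma\in[0,1]$, at every strictly feasible point that satisfies (3.7).

Let $w^0$ satisfy (3.7), with $|x^0-\hat x|\le\delta/2$. This holds for all strictly feasible points near $\hat w$. Suppose that $w^0,\dots,w^k$ satisfy (3.7). By (3.8), $s^{k+1}$ satisfies the last two inequalities in (3.7), and

$$0<\langle v,s^{k+1}\rangle\le2\langle v,\hat s\rangle-c_1L^2\sum_{j=0}^k\theta^j.$$

Hence $\sum_{j\le k}\theta^j\le CL^{-2}$, where $C:=2\langle v,\hat s\rangle/c_1$. It follows that $|x^{k+1}-x^0|\le C_1C/L$, which is at most $\delta/2$ for large $L$. So $w^{k+1}$ satisfies (3.7). By induction, $\sum_j\theta^j\le CL^{-2}$, and (3.4) follows from (2.9). □

Many nonsymmetric cones have barriers with negative curvature, and for these Theorem 3.2 needs a different argument. When $K=\mathbb R^n_+$ and the barrier is the standard one, $M_h(x)$ is diagonal. Then $\langle s,M_h(x)v\rangle=0$ whenever $v\in K$ and $s\in K^*$ are orthogonal. Matrices with this property are called *Lyapunov-like* [9]. The next lemma shows that if all the $M_h(x)$ are Lyapunov-like at a single point $x$, then $K$ is symmetric.

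**Lemma 3.4** *Let $K$ be nonsymmetric, let $F$ be any barrier and let $\hat x\in\operatorname{int}K$. There are $s^*\in K^*$, a nonzero $v\in K$ and $h\in\mathbb R^n$ such that*

$$\{g\in K:\langle g,s^*\rangle=0\}=\mathbb R_+v\qquad\text{and}\qquad\langle s^*,M_h(\hat x)v\rangle<0.\tag{3.9}$$

**Proof of Lemma 3.4.** See Appendix A. □

We also need a local version of the induction used above.

**Lemma 3.5** *Let $v\in K$, $\hat x\in\operatorname{int}K$, $s^*\in K^*$ and $c_2,C_2,\delta>0$. Suppose that the search direction satisfies*

$$\langle v,\Delta s\rangle\le-c_2\qquad\text{and}\qquad|(\Delta x,\Delta s)|\le C_2$$

*at all strictly feasible points with $(x,s)$ within distance $\delta$ of $(\hat x,s^*)$. If $(x^0,s^0)$ is within $\delta/2$ of $(\hat x,s^*)$ and $\langle v,s^0\rangle\le c_2\delta/(2C_2)$, then $\sum_k\theta^k\le\langle v,s^0\rangle/c_2$.*

**Proof of Lemma 3.5.** Suppose that the pairs with indices $0,\dots,k$ are within $\delta$ of $(\hat x,s^*)$. Then $\langle v,s^{k+1}\rangle\ge0$ gives $\sum_{j\le k}\theta^j\le\langle v,s^0\rangle/c_2$. So $(x^{k+1},s^{k+1})$ is within $\delta/2$ of $(x^0,s^0)$, and the induction continues. □

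**Proof of Theorem 3.2.** Take $s^*$, $v$ and $h$ from Lemma 3.4, and write $M_h:=M_h(\hat x)$. Let interior pairs $(x,s)$ tend to $(\hat x,s^*)$. By admissibility, the norm of $H$ is eventually at most some constant $C_3$.

Since $s^*$ is on the boundary of $K^*$, we have $F_*(s)\to\infty$, and so $|\tilde x|\to\infty$ by convexity. Because $\langle\tilde x,s\rangle=\vartheta$, the first part of (3.9) implies $\tilde x/|\tilde x|\to v/|v|$. The two equations (2.3) therefore give

$$H\hat x\to s^*\qquad\text{and}\qquad Hv\to0.\tag{3.10}$$

Let $a:=\hat x+\varepsilon h$ with $\varepsilon>0$, so that $M_a(\hat x)v=v+\varepsilon M_hv$. Then

$$\langle v,M_a(x)^\top Ha\rangle=\langle Hv,a\rangle+\varepsilon\langle M_hv,H\hat x\rangle+\varepsilon^2\langle M_hv,Hh\rangle+o(1).$$

By (3.10), the upper limit of this expression is at most

$$\varepsilon\langle s^*,M_hv\rangle+\varepsilon^2C_3|M_hv||h|.$$

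Fix $\varepsilon$ so small that this number is negative and $a\ne0$. Then there are $\delta,c_1>0$ such that $\langle v,M_a(x)^\top Ha\rangle\le-2c_1$ for all interior pairs within $\delta$ of $(\hat x,s^*)$. We take $\delta$ smaller than the distance from $\hat x$ to the boundary of $K$.

Apply Lemma 3.3 with $R:=|s^*|+\delta$, and fix $L\ge\max\{L_0,C_1/c_1\}$. The two direction bounds of Lemma 3.5 then hold with $c_2:=c_1L^2$ and some $C_2$, for all $\sigma\in[0,1]$ and all $\hat s$ with $|\hat s|\le R$.

Finally, $\langle v,s^*\rangle=0$. So, if we choose $\hat s\in\operatorname{int}K^*$ close enough to $s^*$, Lemma 3.5 gives $\sum_k\theta^k\le1/2$ for all strictly feasible $w^0$ near $\hat w$. The conclusion follows from (2.9). □

### 3.2 Calculations for the exponential and power cones

**Example 1.** The exponential cone is the closure of the set of $x\in\mathbb R^3$ with $x_1,x_2>0$ and $\psi(x):=x_2\log(x_1/x_2)-x_3>0$. Its standard barrier is

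$$F(x)=-\log\psi(x)-\log x_1-\log x_2,\qquad\vartheta=3.$$

Dahl and Andersen [5] observed that this barrier does not have negative curvature. We verify that (3.3) holds at their starting point.

Fix an interior point $\hat x$ and let $\gamma:=\hat x_2/\psi(\hat x)$. Describe a vector $h$ by the coordinates

$$p:=h_1/\hat x_1,\qquad q:=h_2/\hat x_2,\qquad r:=\psi'(\hat x)[h]/\psi(\hat x),$$

and put $d:=p-q$. Since $\psi''(\hat x)[h,h]=-\hat x_2d^2$ and $\psi'''(\hat x)[h,h,h]=\hat x_2d^2(2p+q)$, we obtain

$$\begin{aligned}F''(\hat x)[h,h]&=p^2+q^2+r^2+\gamma d^2,\\ -\tfrac12F'''(\hat x)[h,h,h]&=p^3+q^3+r^3+\tfrac\gamma2d^2(2p+q+3r).\end{aligned}\tag{3.11}$$

Let $m:=(\hat x_1,0,0)\in K$, which has coordinates $(p,q,r)=(1,0,\gamma)$. Polarizing (3.11) gives

$$-\tfrac12F'''(\hat x)[m,h,h]=p^2+\gamma r^2+\tfrac12\gamma^2d^2+\gamma d(p+r).$$

At $p=\gamma$, $r=1$ and $d=-2$, this equals $\gamma^2-\gamma$. So the second condition in (3.3) holds if $\gamma<1$.

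For the first condition, let $h\in\operatorname{int}K$, scaled so that $q=1$. Then $p>0$, and $\psi(h)>0$ is equivalent to $r>\gamma(p-1-\log p)$. Thus

$$\begin{aligned}F''(\hat x)[m,h]=p+\gamma r+\gamma d&>(1+\gamma+\gamma^2)p-\gamma-\gamma^2-\gamma^2\log p\\ &\ge\gamma^2\log(1+\gamma^{-1}+\gamma^{-2})-\gamma,\end{aligned}$$

where the last step minimizes over $p>0$. The final expression is nonnegative if $\exp(t)\le1+t+t^2$ at $t=1/\gamma$. This inequality holds for $0<t\le7/4$, because $(\exp(t)-1-t)/t^2$ is increasing and $\exp(7/4)<5.76<93/16$.

Hence (3.3) holds whenever $4/7\le\gamma<1$. The solution of $\hat x=-F'(\hat x)$ is

$$\hat x\approx(1.290928,\ 0.805102,\ -0.827838),\qquad\text{with }\gamma\approx0.6665.$$

So Theorem 3.1 applies at the standard starting point. For large $L$, problem (3.1) has three equality constraints and one exponential cone, and the algorithm of [5] never reduces its duality gap by one per cent. ◇

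**Example 2.** For $\alpha\in(0,1)$, the power cone consists of the $x\in\mathbb R^3$ with $x_1,x_2\ge0$ and $x_1^\alpha x_2^{1-\alpha}\ge|x_3|$. Its standard barrier [3] is

$$F(x)=-\log\big(x_1^{2\alpha}x_2^{2-2\alpha}-x_3^2\big)-(1-\alpha)\log x_1-\alpha\log x_2,$$

and the standard starting point is $\hat x=(\sqrt{1+\alpha},\sqrt{2-\alpha},0)$. With $p$ and $q$ as before and $r:=h_3/(\hat x_1^\alpha\hat x_2^{1-\alpha})$, we have

$$\begin{aligned}F''(\hat x)[h,h]&=(1+\alpha)p^2+(2-\alpha)q^2+2r^2,\\ -\tfrac12F'''(\hat x)[h,h,h]&=(1+\alpha)p^3+(2-\alpha)q^3+6r^2\big(\alpha p+(1-\alpha)q\big).\end{aligned}$$

For two vectors in $K$, the weighted arithmetic-geometric mean inequality gives

$$2|rr'|\le2\alpha pp'+2(1-\alpha)qq'\le(1+\alpha)pp'+(2-\alpha)qq'.$$

Thus $F''(\hat x)m\in K^*$ for every $m\in K$.

Let $\alpha<1/2$. Take $m\in K$ with coordinates $(t,1,t^\alpha)$, where $t>0$, and take $h$ with $q=0$. Then

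$$-\tfrac12F'''(\hat x)[m,h,h]=(1+\alpha)t\,p^2+4\alpha t^\alpha pr+2(\alpha t+1-\alpha)r^2.$$

This form is indefinite for small $t$, since $t^{2\alpha}/t\to\infty$ as $t\to0$. The case $\alpha>1/2$ follows by exchanging $x_1$ and $x_2$. So Theorem 3.1 applies at the standard starting point for every $\alpha\ne1/2$. ◇

The nonnegative variables in (3.1) make the corrector large enough to outweigh every centring parameter. Under the heuristics (2.8), failure can occur without them.

**Example 3.** Let $K$ be the exponential cone, with its standard barrier and the BFGS scaling, and consider

$$\min\ 2x_1+x_2\quad\text{subject to}\quad5x_1+3x_2=8,\quad x_3=-1,\quad x\in K.\tag{3.12}$$

Start from $x^0=\hat x:=(1,1,-1)$, $y^0=(0,\varepsilon)$ and $s^0=(2,1,-\varepsilon)$, and let every $\sigma^k$ satisfy (2.8). We claim that, for all sufficiently small $\varepsilon>0$ and all stepsizes,

$$G^k\ge3(1-500\varepsilon)\qquad\text{for all }k\ge0.\tag{3.13}$$

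Every point of $K$ has $x_1,x_2\ge0$ and $x_3\le x_1$. Therefore

$$s_2>0\ \text{ and }\ -s_1<s_3<0\quad\Longrightarrow\quad s\in\operatorname{int}K^*,\tag{3.14}$$

and the starting point is strictly feasible. Put $s^*:=(2,1,0)$ and $v:=(0,0,-1)\in K$. We compute limits as strictly feasible pairs $(x,s)$ tend to $(\hat x,s^*)$. At $\hat x$ we have $\gamma=1$, and in the limit $\mu\to1$ and $\tilde s\to(2,0,-1)$.

*The scaling.* The equation $s=-F'(\tilde x)$ reads

$$s_1=\frac{1-s_3\tilde x_2}{\tilde x_1},\qquad s_2=\frac1{\tilde x_2}-s_3\Big(\log\frac{\tilde x_1}{\tilde x_2}-1\Big),\qquad\tilde x_3=\tilde x_2\log\frac{\tilde x_1}{\tilde x_2}+\frac1{s_3}.$$

Its solution is unique, so the implicit function theorem gives $(\tilde x_1,\tilde x_2)\to(1/2,1)$ and $s_3\tilde x_3\to1$. Hence $\langle\delta_x,\delta_s\rangle=\mu^2\langle\tilde x,\tilde s\rangle-3\mu\to\infty$, and $\operatorname{span}\{x,\tilde x\}$ tends to $\operatorname{span}\{\hat x,v\}$. By (2.4) and (3.11),

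$$\langle h,Hh\rangle\to\tfrac13(2h_1+h_2)^2+\tfrac32(h_1-h_2)^2,\qquad\text{and so}\quad Hv\to0.$$

*The predictor.* The null space of $A$ is spanned by $g:=(3,-5,0)$, and $\langle g,Hg\rangle\to289/3$. The solution of (2.5) has $\Delta x=g\langle g,\xi\rangle/\langle g,Hg\rangle$. Thus the predictor and the search direction stay bounded, and

$$\Delta x^a\to\tfrac1{289}(-9,15,0),\qquad\Delta s^a\to\tfrac1{289}(-540,-324,0).$$

By (2.3), $\langle\tilde x,\Delta s^a\rangle+\langle\tilde s,\Delta x^a\rangle=-3$, which gives $\Delta s_3^a/s_3\to-255/289$. Near the limit, the step $4/5$ along the predictor is therefore dual feasible, by (3.14). It is also primal feasible, by direct substitution in $\psi$. So (2.8) gives $\sigma\le1/125$.

*The corrector.* The vector $v$ has coordinates $(p,q,r)=(0,0,1)$. From (3.11), $-\frac12F'''(\hat x)[v,h,h]=r^2+d^2/2$, and hence $M_v(\hat x)h=rv+\frac d6(1,-1,2)$. Thus

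$$\langle v,\eta\rangle=\langle M_v(x)\Delta x^a,\Delta s^a\rangle\to\frac16\cdot\frac{24}{289}\cdot\frac{216}{289}=\frac{864}{83521}>0.0103.$$

It follows that

$$\langle v,\Delta s\rangle=-\langle v,s\rangle+\sigma\mu\langle v,\tilde s\rangle-\langle v,\eta\rangle-\langle Hv,\Delta x\rangle$$

has upper limit at most $0.008-0.0103<-1/500$. Lemma 3.5, with $c_2=1/500$, gives $\sum_k\theta^k\le500\varepsilon$. Since $G^0=3+\varepsilon$, the bound (3.13) follows from (2.9). ◇

## 4 Conclusions

### 4.1 Overcoming the failure: a damped corrector

In Example 3, and in Theorem 3.2, the corrector drives $s$ through the boundary of $K^*$. The scalar $\langle\tilde x,\eta\rangle$ measures this outward component, and it suffices to limit this scalar. Define

$$\omega:=\frac{\vartheta}{\max\{\vartheta,\ 4\langle\tilde x,\eta\rangle\}}\in(0,1].\tag{4.1}$$

The *damped* CPC algorithm multiplies all the corrector terms (2.6) by $\omega$ before they are used in (2.7). The vector $\tilde x$ is already needed for the scaling, so computing $\omega$ costs one inner product. Colombo and Gondzio [4] also weight the corrector, for LP, with a weight chosen to lengthen the step.

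For the linesearch, let $\Phi(w):=F(x)+F_*(s)-\sum_i\log(u_iz_i)$. Take as $\theta^k$ the largest $\theta\in\{1,1/2,1/4,\dots\}$ for which $w^k+\theta\Delta w^k$ is strictly feasible and

$$\Phi(w^k+\theta\Delta w^k)\le\Phi(w^k)+2\nu\theta.\tag{4.2}$$

**Theorem 4.1** *Let $K$ be a proper cone, with any barrier and any admissible scaling. Let $0\le\sigma^k\le\sigma_{\max}<1$ for all $k$, and let the stepsizes be chosen by (4.2).*

(i) *The damped CPC algorithm gives $G^k\to0$ from every strictly feasible starting point.*

(ii) *If $K$ is symmetric, $F=-\log\det$ and the NT scaling is used, then $\omega=1$ on every iteration. So (i) holds for the undamped algorithm.*

The proof rests on the inequality $\Delta u_i^a\Delta z_i^a\le u_iz_i/4$ and its Jordan-algebraic analogue. Bounds of this type are used in [10, 16].

**Proof of Theorem 4.1.** (i) The numbers $\Delta u_i^a/u_i$ and $\Delta z_i^a/z_i$ sum to $-1$, so their product is at most $1/4$. By (2.3) and (4.1), the derivative of $\Phi$ along the damped direction is

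$$-\langle\tilde x,\xi\rangle-\sum_i\frac{\rho_i}{u_iz_i}\le\vartheta+\omega\langle\tilde x,\eta\rangle+\sum_i\Big(1+\omega\frac{\Delta u_i^a\Delta z_i^a}{u_iz_i}\Big)\le\frac54\nu.\tag{4.3}$$

So the linesearch terminates. Since all corrector terms have the same weight, the identity $G^{k+1}=(1-\theta^k(1-\sigma^k))G^k$ remains valid. It therefore suffices to prove that $\sum_k\theta^k=\infty$.

Suppose that the sum is finite. Then $\Phi(w^k)$ is bounded above, by (4.2). Feasibility gives

$$\langle\mathbf x^k,\mathbf s^0\rangle+\langle\mathbf x^0,\mathbf s^k\rangle=G^k+G^0\le2G^0,$$

so the iterates are bounded. Hence they lie in a compact set of strictly feasible points. On this set $H$ and $H^{-1}$ are bounded, and so are the predictors and the search directions. By (4.3) and Taylor's theorem, every $\theta$ below some fixed positive number then passes the test (4.2). So the $\theta^k$ are bounded away from zero, which is a contradiction.

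(ii) Regard $K$ as the cone of squares of a Euclidean Jordan algebra of rank $\vartheta$, with product $\circ$, the trace inner product and quadratic representation $P$ [7]. The number $\langle\tilde x,\eta\rangle$ is unchanged when the variables are transformed by an automorphism of $K$. We may therefore assume that $H=I$ and $s=x$. Then $\tilde x=x^{-1}$ and $\Delta x^a+\Delta s^a=-x$.

Differentiating $F''(x)=P(x^{-1})$ in the direction $x^{-1}$ gives $M_{\tilde x}(x)=P(x)P(x^{-1},x^{-3})$. On the Peirce space associated with eigenvalues $\lambda_i$ and $\lambda_j$ of $x$, this operator is multiplication by $(\lambda_i^{-2}+\lambda_j^{-2})/2$. So it is the map $h\mapsto x^{-2}\circ h$. By (2.2) and (2.6),

$$\langle\tilde x,\eta\rangle=\langle M_{\tilde x}(x)\Delta x^a,\Delta s^a\rangle=\langle x^{-2},\Delta x^a\circ\Delta s^a\rangle=\tfrac14\big\langle x^{-2},\,x^2-(\Delta x^a-\Delta s^a)^2\big\rangle\le\frac\vartheta4.$$

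Thus $\omega=1$. □

Theorems 3.2 and 4.1 together identify the cones on which the undamped corrector can be made safe by the choice of stepsizes and centring parameters.

**Corollary 4.2** *For a proper cone $K$, the following statements are equivalent.*

(i) *$K$ is symmetric.*

(ii) *$K$ has a barrier and an admissible scaling such that, for every $N$, every pair* (P), (D) *and every strictly feasible starting point, some choice of centring parameters and stepsizes in the CPC algorithm gives $G^k\to0$.*

### 4.2 The relevance of the examples to conic solvers

For LP, the safeguards in [16] show that it is enough to control the centring parameter and the stepsize. By Examples 1 and 2, no safeguard of that kind can make the direction of [5] globally convergent on exponential or power cone problems. This remains true for an arbitrarily narrow neighbourhood of the central path. A convergent method must sometimes use a different direction, for instance by omitting the corrector as in [1] or by damping it as in (4.1).

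Our results concern the published search direction in exact arithmetic, with the common primal-dual stepsize used in the homogeneous model. Production codes add presolving, rescaling of the data and fallback strategies. We have not run them on these problems and make no claim about their output. We have also not estimated the smallest $N$ for which Theorem 3.1 applies, and Theorem 4.1 gives no complexity bound. Whether failure *from the central path* can occur for a barrier with negative curvature on a nonsymmetric cone remains open.

## References

[1] R. Badenbroek and J. Dahl. An algorithm for nonsymmetric conic optimization inspired by MOSEK. arXiv:2003.01546, 2020.

[2] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Appl. Numer. Math.*, 59:1110–1119, 2009.

[3] R. Chares. Cones and interior-point algorithms for structured convex optimization involving powers and exponentials. PhD thesis, Université catholique de Louvain, 2009.

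[4] M. Colombo and J. Gondzio. Further development of multiple centrality correctors for interior point methods. *Comput. Optim. Appl.*, 41:277–305, 2008.

[5] J. Dahl and E. D. Andersen. A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization. *Math. Programming*, 194:341–370, 2022.

[6] J. Dahl, L. Tunçel, and L. Vandenberghe. New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263, 2025.

[7] J. Faraut and A. Korányi. *Analysis on Symmetric Cones.* Oxford University Press, 1994.

[8] P. J. Goulart and Y. Chen. Clarabel: an interior-point solver for conic programs with quadratic objectives. arXiv:2405.12762, 2024.

[9] M. S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. *Math. Programming*, 147:155–170, 2014.

[10] M. H. Koulaei and T. Terlaky. On the complexity analysis of a Mehrotra-type primal-dual feasible algorithm for semidefinite optimization. *Optim. Methods Softw.*, 25:467–485, 2010.

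[11] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM J. Optim.*, 2:575–601, 1992.

[12] M. Muramatsu and R. J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Math. Oper. Res.*, 24:149–175, 1999.

[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[14] Yu. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Math. Oper. Res.*, 22:1–42, 1997.

[15] R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

[16] M. Salahi, J. Peng, and T. Terlaky. On Mehrotra-type predictor-corrector algorithms. *SIAM J. Optim.*, 18:1377–1397, 2007.

[17] H. Schneider and M. Vidyasagar. Cross-positive matrices. *SIAM J. Numer. Anal.*, 7:508–519, 1970.

[18] L. Tunçel. Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Found. Comput. Math.*, 1:229–254, 2001.

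[19] A. Wächter and L. T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Programming*, 88(3), 2000.

## A Appendix

**Proof of Lemma 2.1.** We use the fact that $x\pm h\in K$ whenever $\|h\|_x\le1$ [13].

The NT scaling is continuous in $(x,s)$, which gives (b). It also maps $K$ onto $K^*$ [14]. So, for $\|h\|_x\le1$,

$$0\le\langle x-h,H(x+h)\rangle=\langle x,s\rangle-\langle h,Hh\rangle.$$

Thus $H\preceq\langle x,s\rangle F''(x)$, which gives (a).

The BFGS scaling is homogeneous of degree one in $s$, so we may assume that $\mu_K=1$. We have $\langle x,\delta_s\rangle=\langle\delta_x,s\rangle=0$, and hence $Hx=s$ and $H\delta_x=\delta_s$. Every self-concordant function $f$ satisfies [13, Theorem 4.1.7]

$$\langle f'(x')-f'(x),x'-x\rangle\ge\frac{t^2}{1+t},\qquad t:=\langle x'-x,f''(x)(x'-x)\rangle^{1/2}.$$

Apply this to $F$ at the points $x,\tilde x$, and to $F_*$ at the points $\tilde s,s$. With $\|\cdot\|_x^*$ denoting the dual norm of $\|\cdot\|_x$, we obtain

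$$\langle\delta_x,\delta_s\rangle\ge\frac{\|\delta_x\|_x^2}{1+\|\delta_x\|_x}\qquad\text{and}\qquad\langle\delta_x,\delta_s\rangle\ge\frac{(\|\delta_s\|_x^*)^2}{1+\|\delta_s\|_x^*}.\tag{A.1}$$

Since $s\in K^*$, we have $\|s\|_x^*\le\langle x,s\rangle=\vartheta$. By (2.1), $(\|\delta_s\|_x^*)^2=(\|s\|_x^*)^2-\vartheta\le\vartheta^2$. The three terms in (2.4) are therefore bounded by $\vartheta F''(x)$, $(1+\vartheta)F''(x)$ and $F''(x)$, respectively. For general $\mu_K$, this gives

$$H\preceq(2\vartheta+2)\mu_KF''(x),\tag{A.2}$$

which proves (a).

Next, consider sequences with $x_j\to\hat x\in\operatorname{int}K$, $\langle x_j,s_j\rangle=\vartheta$, $a_j\to a\ne0$ and $\langle a_j,H_ja_j\rangle\to0$. We claim that

$$|\tilde x_j|\to\infty\qquad\text{and}\qquad a\in K\cup(-K).\tag{A.3}$$

The first conclusion proves (b), because $\tilde x$ is bounded when $s$ ranges over a compact subset of $\operatorname{int}K^*$. The second conclusion proves (ii).

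For large $j$ we have $\delta_{x,j}\ne0$, since otherwise $H_j=F''(x_j)$. Write $a_j=\alpha_jx_j+\beta_j\delta_{x,j}+g_j$, where $g_j$ is orthogonal to $x_j$ and $\tilde x_j$ in the local inner product at $x_j$. By (2.4), $\|g_j\|_{x_j}^2\le\langle a_j,H_ja_j\rangle\to0$. Using (A.2), we deduce

$$\vartheta\alpha_j^2+\beta_j^2\langle\delta_{x,j},\delta_{s,j}\rangle=\langle a_j-g_j,H_j(a_j-g_j)\rangle\to0.$$

Thus $\alpha_j\to0$ and $\beta_j\delta_{x,j}\to a\ne0$. The first inequality in (A.1) now forces $\|\delta_{x,j}\|_{x_j}\to\infty$. Consequently $|\tilde x_j|\to\infty$, $\beta_j\to0$ and $-\beta_j\tilde x_j\to a$. Since $\tilde x_j\in K$, (A.3) follows. □

**Proof of Lemma 3.3.** The constants implied by $O(\cdot)$ depend only on the barrier, the scaling, $\hat x$, $a$, $D$ and $R$. At the points under consideration, $H$, $\tilde s$ and $M_a(x)$ are $O(1)$. By (3.2),

$$\bar u=1+O(L^{-1}),\qquad\bar z=1+O(L^{-2}),\qquad\mu=\frac{\langle x,s\rangle+N\bar u\bar z}{\vartheta+N}=O(1).$$

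Every solution of (2.5) has, for some scalar $\lambda$,

$$\Delta x=\lambda a,\qquad\Delta\bar u=-\lambda/L,\qquad\Delta s=\xi-\lambda Ha,\qquad\Delta z_i=\Delta\bar z=L^{-2}\langle a,\Delta s\rangle.\tag{A.4}$$

Neither $z_i$ nor $\Delta z_i$ depends on $i$. Averaging the last $N$ equations in (2.5) therefore gives $\bar z\Delta\bar u+\bar u\Delta\bar z=\bar\rho$. Substituting (A.4), we find

$$\lambda=\frac{-L\bar\rho+\bar u\langle a,\xi\rangle/L}{\bar z+\bar u\langle a,Ha\rangle/L}.\tag{A.5}$$

For the predictor, $\xi=-s$ and $\bar\rho=-\bar u\bar z$. So (A.5) gives $\lambda^a=L+O(1)$, and

$$\Delta s^a=-LHa+O(1),\qquad\Delta\bar u^a=O(1),\qquad\Delta\bar z^a=O(L^{-1}).$$

By (2.6),

$$\eta=\lambda^aM_a(x)^\top\Delta s^a=-L^2M_a(x)^\top Ha+O(L).$$

The right-hand sides (2.7) thus satisfy

$$\xi=L^2M_a(x)^\top Ha+O(L),\qquad\bar\rho=-\bar u\bar z+\sigma\mu-\Delta\bar u^a\Delta\bar z^a=O(1).$$

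Now (A.5) gives $\lambda=O(L)$, and (3.5) follows from (A.4). □

**Proof of Lemma 3.4.** Write $M_h:=M_h(\hat x)$ and $\tilde s:=-F'(\hat x)$. Suppose that no triple satisfies (3.9). Since $h$ can be replaced by $-h$, we then have $\langle s^*,M_hv\rangle=0$ for all $h$, whenever $s^*\in K^*$ and $v\ne0$ satisfy the first part of (3.9). We show that $K$ is symmetric.

First we prove that each $M_h$ is Lyapunov-like. The set $V:=\{v\in K:\langle v,\tilde s\rangle=1\}$ is compact and convex. Define

$$\varphi(s):=\min_{v\in V}\langle v,s\rangle,\qquad s\in\mathbb R^n.$$

This is a finite concave function, and its superdifferential at $s$ is the set of minimizers. If $\varphi$ is differentiable at $s$, the minimizer is unique. In that case $s^*:=s-\varphi(s)\tilde s\in K^*$ and $v:=\nabla\varphi(s)$ satisfy the first part of (3.9), and so

$$\langle s-\varphi(s)\tilde s,\ M_h\nabla\varphi(s)\rangle=0.\tag{A.6}$$

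Now let $s\in K^*$ and $v\in V$ be any orthogonal pair. Then $\varphi(s)=0$, and $v$ is a supergradient of $\varphi$ at $s$. The superdifferential of a finite concave function at $s$ is the closed convex hull of the limits of its gradients at points tending to $s$ [15, Theorem 25.6]. Passing to the limit in (A.6) therefore gives $\langle s,M_hv\rangle=0$, as required.

By the theorem of Schneider and Vidyasagar [17], a matrix $M$ satisfies $\exp(tM)K\subset K$ for all $t\ge0$ if and only if $\langle s,Mv\rangle\ge0$ for all orthogonal $v\in K$ and $s\in K^*$. Applying it to $M_h$ and $-M_h$, we see that $\exp(M_h)$ is an automorphism of $K$.

Let $K^\circ:=F''(\hat x)^{-1}K^*$, the dual of $K$ for the inner product $\langle\cdot,\cdot\rangle_{\hat x}$. The matrix $\exp(M_h)$ is self-adjoint for this inner product, so it is also an automorphism of $K^\circ$. By (2.1), $\hat x$ is interior to both cones.

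Let $\Gamma$ be the group generated by the matrices $\exp(M_h)$, and let $\mathcal O:=\Gamma\hat x$. By (2.2), the derivative of $h\mapsto\exp(M_h)\hat x$ at $h=0$ is the identity. Hence $\mathcal O$ contains a neighbourhood of $\hat x$.

Let $Q$ be either $K$ or $K^\circ$, so that $\mathcal O\subset\operatorname{int}Q$. For $x\in\operatorname{int}Q$ and $t>1$, the set

$$U_t(x):=\{x':tx-x'\in Q,\ tx'-x\in Q\}$$

is a neighbourhood of $x$, and it shrinks to $x$ as $t\downarrow1$ because $Q$ is pointed. Fix $t>1$ with $U_t(\hat x)\subset\mathcal O$. Applying $\Gamma$ gives $U_t(x)\subset\mathcal O$ for every $x\in\mathcal O$, so $\mathcal O$ is open. If $x'\in\operatorname{int}Q$ is in the closure of $\mathcal O$, then $U_t(x')$ contains some $x\in\mathcal O$, and so $x'\in U_t(x)\subset\mathcal O$. Thus $\mathcal O$ is also closed in the connected set $\operatorname{int}Q$.

We conclude that $\operatorname{int}K=\mathcal O=\operatorname{int}K^\circ$. So $K$ is self-dual for $\langle\cdot,\cdot\rangle_{\hat x}$, and $\Gamma$ acts transitively on its interior. Hence $K$ is symmetric, contrary to the hypothesis. □
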